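# Bi-objective Retrospective Approximation on Unbounded Integer Lattices: A Counterexample to Convergence and a Sharp Threshold for the Search Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooper, Hunter, and Nagaraj (2018) state that their algorithms R-PεRLE and R-MinRLE converge into a local weakly efficient set with probability one, on feasible sets that may be infinite. We show that this statement is false, and we determine how much of it can be recovered. We work with geometric sample sizes $m_\nu$, fresh common random numbers in each iteration, and three stated properties of the line search. In every dimension $q\ge3$, we construct a bi-objective problem with one local solution and uniformly sub-Gaussian noise on which the coverage error of R-PεRLE tends to infinity with positive probability. The construction covers the default parameters and all search budgets $b_\nu$ with $b_\nu/m_\nu\to\infty$. For R-MinRLE, the search budget decides the outcome. Suppose $m_\nu$ grows like $\mu^\nu$, $b_\nu$ grows like $B^\nu$ with $B>\mu$, and the initial point is kept in every warm start. Then, for $q\ge3$, R-MinRLE converges on every problem with finite level sets, bounded variances, and no ties if and only if $B\le\mu^2$. The defaults $\mu=1.1$ and $B=1.2$ lie less than one percent inside this threshold. When $B\le\mu^2$, pooling the budgets of the ε-constraint searches gives R-PεRLE the same guarantee.

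*Key words:* multi-objective simulation optimization, retrospective approximation, common random numbers, non-convergence

## 1. Introduction

This paper concerns multi-objective simulation optimization on an integer lattice that may be unbounded. Such problems arise when decision variables count staff, machines, or stock and have no natural upper limit. An algorithm must then avoid following its own sampling error to infinity.

Cooper, Hunter, and Nagaraj (2018), henceforth CHN, give two algorithms for this setting, R-PεRLE and R-MinRLE. Both use retrospective approximation (RA). Iteration $\nu$ estimates the objectives with $m_\nu$ replications and searches locally from the previous iteration's solution set, which we call the *archive*. Each search has a budget of $b_\nu$ oracle calls. Theorem 1(a) of CHN asserts almost sure convergence into a local weakly efficient set under their Assumptions 1–3. It places no upper limit on $b_\nu$, and their analysis treats the budget as eventually irrelevant.

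The proof confines the archive to a finite level set. Their Assumption 2 says that each point outside this set looks competitive with probability at most $p_\nu$, where $\sum_\nu p_\nu<\infty$. Their Lemma 3 concludes that eventually no such point looks competitive. When there are infinitely many points, the conclusion does not follow.

One might expect this gap to be harmless, since a local algorithm examines few points. With two objectives it is not. An archive can hold many more than $1/p_\nu$ spurious points, and then some of them will probably survive the next iteration. Under common random numbers (CRN), the noise that preserves one point can also make a large region near it look efficient. The search then fills the archive with new spurious points, and the cycle repeats further out.

The level-set assumptions and the single-objective solver come from Wang et al. (2013), whose algorithm carries only one point between iterations. Andradóttir (2006) shows that the reported solution must be chosen with care on a countably infinite feasible set, and Hong and Nelson (2006) treat unbounded lattices with one objective. Pasupathy (2010) studies the choice of RA sample sizes and tolerances. Set-valued local optima are studied by Paquete et al. (2007). On a finite search space, Dinot et al. (2023) show that noisy re-evaluation can make a multi-objective archive lose good points, whereas our archives keep bad ones. Huang and Zhang (2026) prove a result of the same kind as ours, non-convergence with positive probability below a parameter threshold, for probabilistic direct search. We know of no earlier counterexample or budget threshold for the algorithms of CHN.

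### 1.1. Contributions

Under the conventions and line-search properties of §3, we prove the following.

1. For $q\ge3$, R-PεRLE can diverge with positive probability on a problem that satisfies Assumptions 1–4 and 6 of CHN and has uniformly sub-Gaussian noise (Theorem 1). No geometric sample-size sequence, no relaxation parameters, and no budgets with $b_\nu/m_\nu\to\infty$ prevent this.
2. If $m_\nu\ll b_\nu=O(m_\nu^2)$, then R-MinRLE stays in a finite set almost surely on every problem with finite level sets and bounded variances. In the absence of ties, it converges to a local efficient set. The same holds for R-PεRLE once its constrained searches share one budget (Theorem 2).
3. The exponent 2 cannot be improved for R-MinRLE. For $q\ge3$, it can diverge as soon as $b_\nu/(\nu^6m_\nu^2)\to\infty$, whatever its completeness parameter (Theorem 3).

### 1.2. Notation and Terminology

The unit vectors of $\mathbb Z^q$ are $e_1,\dots,e_q$, and distances are Euclidean. Two points are *neighbors* if they are at distance one, which is the default of CHN. In the examples, the *height* of a point is its third coordinate. The letter $C$ denotes constants that may change from line to line. All numbered references to CHN are to their preprint of June 4, 2018.

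## 2. Problem Context: Local Efficiency on Unbounded Lattices

We minimize $g=(g_1,\dots,g_d)$ over $\mathcal X\subseteq\mathbb Z^q$, where $g_k(x)=\mathbb E[G_k(x,\xi)]$ and $d\ge2$. The initial point is $x_0$.

### 2.1. Optimality Concepts

A point $x$ *weakly dominates* $y$ if $g_k(x)\le g_k(y)$ for all $k$. It *dominates* $y$ if also $g(x)\ne g(y)$, and it *strictly dominates* $y$ if every inequality is strict. A *local weakly efficient point* (LWEP) is a point that no neighbor strictly dominates.

A nonempty set is a *local efficient set* (LES) if no member dominates another and every outside neighbor of a member is dominated by some member. The local weakly efficient sets of CHN include all LES's and consist of LWEP's.

### 2.2. Problem Statement

**Definition 1.** A problem is *regular* if

- (a) for each $x$ and $k$, the set $\{y:g_k(y)\le g_k(x)+\alpha\}$ is finite for some $\alpha>0$, and
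- (b) $\sigma^2:=\sup_{x,k}\mathbb V(G_k(x,\xi))<\infty$.

It has *no ties* if each $g_k$ is one-to-one.

With geometric sample sizes, Chebyshev's inequality shows that a regular problem satisfies Assumptions 1–3 of CHN. We ask which budgets guarantee convergence on all regular problems with no ties. Our counterexamples have very simple true objectives.

**Definition 2.** A bi-objective problem on $\mathcal X=\mathbb Z^q$ is *single-basin* if it has no ties, all its level sets are finite, and every point other than $x_0=0$ has a strictly dominating neighbor.

In such a problem, $x_0$ is the only LWEP and strictly dominates every other point. Hence $\{x_0\}$ is the only local weakly efficient set, and Assumptions 4 and 6 of CHN hold.

## 3. Solution Context: Retrospective Approximation

### 3.1. The Sample-Path Problem

Throughout, $m_\nu=\lceil m_0\mu^\nu\rceil$ with $m_0\ge1$ and $\mu>1$, and $b_\nu/m_\nu\to\infty$. Iteration $\nu$ draws $m_\nu$ independent copies of $\xi$, independently of earlier iterations, and uses them at every point. Simulating a point costs $m_\nu$ calls, and the result is stored until the iteration ends.

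Let $\bar G(x)$ be the sample mean and $\hat\sigma_k(x)$ the sample standard deviation. Within an iteration, dominance and LWEP's refer to $\bar G$. To *filter* a set is to add $x_0$ and then delete all dominated members. A point is *hidden* if $x_0$ strictly dominates it, so filtering removes hidden points.

The archive after iteration $\nu$ is $\hat{\mathcal A}_\nu$, with $\hat{\mathcal A}_0=\{x_0\}$. The warm start is $\mathcal W_\nu=\hat{\mathcal A}_{\nu-1}\cup\{x_0\}$. CHN add $x_0$ to the warm start explicitly only for R-PεRLE, and we do so for both algorithms. This matters in Theorem 2, but not in the examples, where $x_0$ never leaves the archive.

An iteration of R-MinRLE runs Min and then RLE. An iteration of R-PεRLE runs Min, the rest of Pε, and then RLE.

### 3.2. The SPLINE and Min Algorithms

A *search* is a call to SPLINE, which minimizes one estimated objective over a feasible set. It alternates a line search, SPLI, with a move to the best improving feasible neighbor. The current point, or *incumbent*, changes only to better examined points. After each neighbor step, the search stops if that step did not move or if the budget is exceeded. Its *trajectory* consists of the starting point and the incumbents after each step.

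CHN do not list SPLI, so we state the properties we need as hypotheses. They reflect the line search of Wang et al. (2013), which computes a pseudo-gradient on a feasible simplex and lengthens its step only after a success. A *unit simplex* is a set $\{y_0,\dots,y_q\}$ whose differences $y_i-y_{i-1}$ are $e_1,\dots,e_q$ in some order.

**Assumption 1.** There are a nondecreasing function $\rho\ge1$ and a constant $C$ such that:

- (a) while all incumbents of a search lie within distance $D$ of its start, it examines only points within distance $\rho(D)$ of its start;
- (b) a search simulates at most $C(1+b_\nu/m_\nu)$ new points;
- (c) SPLI does not move if the feasible set of the search contains no unit simplex.

Fix an integer $R\ge\max\{2,\rho(1)\}$. By (a), a search does not move if its start is the best feasible point within distance $R$.

For each objective, Min runs a search from the best point of $\mathcal W_\nu$ on that objective. It adds the results to $\mathcal W_\nu$ and filters.

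### 3.3. The Pε Algorithm

Call the LWEP's in the output of Min the *anchors*. If there are none, the whole output is used. On objective $k$, each point has the interval $\bar G_k(x)\pm\hat\sigma_k(x)m_\nu^{-\beta_\varepsilon}$, where $\beta_\varepsilon\in(0,\infty)$.

A *candidate* on objective $k$ is the lower endpoint of an anchor's interval that lies above the interval of the best anchor and in no other anchor's interval. Pε constrains the objective $k$ with fewer candidates, breaking ties at random. From each candidate $\varepsilon$ it performs the following *traceback*.

1. Run a search on the other objective subject to $\bar G_k\le\varepsilon$. Start at the best feasible point among the anchors and the earlier trajectories of this traceback.
2. Record the result, and reset $\varepsilon$ to the lower endpoint of its interval.
3. Repeat while $\varepsilon$ exceeds the largest upper endpoint of an anchor's interval that lies below the candidate.

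Every search receives a fresh budget $b_\nu$. Pε filters the anchors and recorded points and returns what remains.

### 3.4. The RLE Algorithm

RLE filters its input to obtain a set $\mathcal S$. It then computes the *non-conforming neighborhood* (NCN) of $\mathcal S$, a set of outside neighbors defined through the tolerances $\delta_k(x)=\hat\sigma_k(x)m_\nu^{-\beta_\delta}$, $\beta_\delta\in(0,\infty]$. We use three consequences of Definition 8 of CHN.

- **N1.** A point that strictly dominates an adjacent member of $\mathcal S$ is in the NCN.
- **N2.** A point weakly dominated by a member of $\mathcal S$ is not in the NCN.
- **N3.** Suppose that, on each objective, the intervals $\bar G_k\pm\delta_k$ of the members and their neighbors are pairwise disjoint. Then the NCN contains every outside neighbor that no member dominates.

While the NCN is nonempty, RLE performs a pass, starting with the NCN as the *front*. As long as the front contains no LWEP, an inner loop replaces it by all points that dominate an adjacent point of the front. The LWEP's of the last front are added to $\mathcal S$. RLE then filters $\mathcal S$ and recomputes the NCN.

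The outer and inner loops each stop once the calls made within them exceed $b_\nu$. If the inner loop stops for this reason, the whole front is added.

## 4. Asymptotic Behavior

### 4.1. Preliminaries

**Definition 3.** A run *escapes* if every iteration terminates, no budget is exceeded after some iteration, $\hat{\mathcal A}_\nu\ne\{x_0\}$ for all large $\nu$, and
$$\min\{g_k(x):x\in\hat{\mathcal A}_\nu\setminus\{x_0\},\ k=1,2\}\to\infty .$$

On a single-basin problem, an escaping run does not converge into a local weakly efficient set. Its coverage error, the Hausdorff distance between $g(\hat{\mathcal A}_\nu)$ and the Pareto set, tends to infinity.

Our first lemma supplies the true objectives for both examples. The second shows that an archive of size $O(m_\nu)$ loses all its spurious points with probability bounded away from zero, however their noise is correlated. Proofs are in Appendix A.

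**Lemma 1.** Let $V_j$, $j\ge J$, be disjoint finite subsets of $\mathbb Z^q\setminus\{0\}$, and let $V_j'\subseteq V_j$. Suppose that, for each $j$, the set $\{0\}\cup V_J\cup\dots\cup V_{j-1}\cup(V_j\setminus V_j')$ is connected and contains a neighbor of every point of $V_j'$. Let $h_J\ge1$, $h_{j+1}\ge h_j+1$, and $\eta_j\in(0,1/4]$. Then there is a single-basin $g$ with $g(0)=0$ and $g_k\ge1$ elsewhere, such that

- $g(V_j)\subset[h_j,h_j+1)^2$,
- $g(V_j\setminus V_j')\subset[h_j,h_j+\eta_j)^2$, and
- $g_1+g_2$ is constant on $V_j'$.

**Lemma 2.** Fix $K,t,\sigma>0$. There is $c>0$ such that the following holds for all large $m$. Let $Y_1,\dots,Y_m$ be i.i.d. vectors with at most $Km$ coordinates, each with mean zero and variance at most $\sigma^2$. Then, with probability at least $c$, every coordinate of their average is less than $t$.

### 4.2. Divergence of R-PεRLE

**Theorem 1.** Let $q\ge3$, and let Assumptions 1(a) and 1(c) hold. Fix any $\beta_\varepsilon\in(0,\infty)$, $\beta_\delta\in(0,\infty]$, and budgets $b_\nu\le\infty$ with $b_\nu/m_\nu\to\infty$. There is a single-basin problem with
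$$\sup_{x,k}\mathbb E\exp\{(G_k(x,\xi)-g_k(x))^2/8\}<\infty$$
on which R-PεRLE escapes with positive probability.

The proof, in Appendix B, uses the fresh budgets in the traceback. Every search is short, but one traceback can run through arbitrarily many searches and collect one spurious point from each.

The problem is regular, and it also satisfies the large-deviation condition C1 in Lemma 2 of CHN. Their standing assumption that budgets are eventually non-binding gives no protection, since budgets do not bind on an escaping run and $b_\nu=\infty$ is allowed. Thus Theorem 1 refutes their Theorem 1(a).

### 4.3. Convergence under a Quadratic Budget

Define *pooled R-PεRLE* by two changes. First, no constrained search begins after the constrained searches of the iteration have together used more than $b_\nu$ calls. Second, a traceback ends if $\varepsilon$ fails to decrease. The second change only prevents an infinite loop when a sample variance is zero.

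**Theorem 2.** Let Assumptions 1(a) and 1(b) hold, and let $b_\nu/m_\nu\to\infty$ and $b_\nu=O(m_\nu^2)$. Run R-MinRLE ($d\ge2$) or pooled R-PεRLE ($d=2$) on a regular problem in any dimension, with any relaxation parameters. Then, with probability one:

- (a) $\bigcup_\nu\hat{\mathcal A}_\nu$ is finite;
- (b) if there are no ties, there is a (random) LES $\mathcal L$ such that $\hat{\mathcal A}_\nu=\mathcal L$ for all large $\nu$.

The exponent 2 comes from a simple count. An iteration can add about $b_\nu/m_\nu$ points to the archive, and a spurious point survives the next iteration with probability $O(1/m_\nu)$. The proof is in Appendix C.

### 4.4. Sharpness of the Quadratic Budget

**Theorem 3.** Let $q\ge3$, and let Assumption 1(a) hold. Fix any $\beta_\delta\in(0,\infty]$ and budgets $b_\nu\le\infty$ with $b_\nu/(\nu^6m_\nu^2)\to\infty$. There is a regular single-basin problem on which R-MinRLE escapes with positive probability.

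The example, in Appendix D, must work on a nearly minimal budget, and the tolerances $\delta_k$ must not stop it. It therefore uses only strict dominance. The front of RLE descends a balanced tree and reaches all its leaves in the same step.

Theorems 2 and 3 together give the threshold.

**Corollary 1.** Let $q\ge3$, let Assumptions 1(a) and 1(b) hold, and let $b_\nu=\lceil b_0B^\nu\rceil$ with $b_0>0$ and $B>\mu$. For any $\beta_\delta\in(0,\infty]$, R-MinRLE converges almost surely to an LES on every regular bi-objective problem with no ties if and only if $B\le\mu^2$.

## 5. Algorithm Parameters and Implementation

The defaults of CHN are $m_\nu=\lceil2\cdot1.1^\nu\rceil$ and $b_\nu=\lceil8\cdot1.2^\nu\rceil$. Since $1.2<1.1^2=1.21$, Theorem 2 applies to R-MinRLE and to pooled R-PεRLE with these values. Replacing $1.2$ by $1.22$ destroys the guarantee for R-MinRLE. The original R-PεRLE lacks the guarantee even at the defaults.

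Two settings are unaffected by our examples. One is a finite feasible set, as in all the experiments of CHN. The other is a regular problem satisfying their Assumption 5, under which the values of each objective are at least $\kappa$ apart. In that case, the probability that any point outside the level set looks competitive is at most
$$Cm_\nu^{-1}\sum_{i\ge0}(\alpha+i\kappa)^{-2},$$
which is summable in $\nu$. Their Lemma 3 then holds.

## 6. Concluding Remarks

On an unbounded lattice, the convergence of these algorithms depends on how many points an iteration can archive. Under bounded variances, the largest safe budget for R-MinRLE is $m_\nu^2$, up to a factor of order $(\log m_\nu)^6$.

Our examples are artificial. They require $q\ge3$, and their escape probabilities are positive but very small. We do not know whether escape is possible for $q\le2$, or whether the quadratic budget is also sharp for pooled R-PεRLE.

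## References

Andradóttir S (2006) Simulation optimization with countably infinite feasible regions: Efficiency and convergence. *ACM Trans. Model. Comput. Simul.* 16(4):357–374.

Cooper K, Hunter SR, Nagaraj K (2018) Bi-objective simulation optimization on integer lattices using the epsilon-constraint method in a retrospective approximation framework. Preprint, June 4, 2018. Later version in *INFORMS J. Comput.*, doi:10.1287/ijoc.2019.0918.

Dinot M, Doerr B, Hennebelle U, Will S (2023) Runtime analyses of multi-objective evolutionary algorithms in the presence of noise. arXiv:2305.10259.

Fuk DKh, Nagaev SV (1971) Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16(4):643–660.

Hong LJ, Nelson BL (2006) Discrete optimization via simulation using COMPASS. *Oper. Res.* 54(1):115–129.

Huang C, Zhang Z (2026) Non-convergence analysis of probabilistic direct search. Preprint, Optimization Online.

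Paquete L, Schiavinotto T, Stützle T (2007) On local optima in multiobjective combinatorial optimization problems. *Ann. Oper. Res.* 156:83–97.

Pasupathy R (2010) On choosing parameters in retrospective-approximation algorithms for stochastic root finding and simulation optimization. *Oper. Res.* 58(4):889–901.

Wang H, Pasupathy R, Schmeiser BW (2013) Integer-ordered simulation optimization using R-SPLINE: Retrospective search with piecewise-linear interpolation and neighborhood enumeration. *ACM Trans. Model. Comput. Simul.* 23(3), Article 17.

# Appendices

## A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* List $0$ first. For $j=J,J+1,\dots$, append three finite groups:

1. the points of $V_j\setminus V_j'$, ordered so that each has an earlier neighbor;
2. the points of $V_j'$;
3. the unlisted points outside $\bigcup_iV_i$ that have a neighbor listed before this group.

Every lattice point is eventually listed, by induction on its path distance to $\{0\}\cup\bigcup_iV_i$.

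On the first and third groups, set $g=(\gamma,\gamma)$. Here $\gamma$ increases strictly along the list and lies in $[h_j,h_j+\eta_j)$ and $(h_j+\frac34,h_j+1)$, respectively. On the second group, set $g=(h_j+\frac12+\theta,\ h_j+\frac12-\theta)$ with distinct $\theta\in(0,\frac14)$. Each nonzero point is then strictly dominated by an earlier neighbor. The other claims are immediate. □

*Proof of Lemma 2.* We use the inequality of Fuk and Nagaev (1971). For independent centered variables $X_1,\dots,X_m$ with variances at most $\sigma^2$, and for $x,y>0$,
$$\mathbb P\Big\{\sum_iX_i\ge x,\ \max_iX_i\le y\Big\}\le\big(em\sigma^2/(xy)\big)^{x/y}.$$

Take $x=tm$ and $y=tm/2$. Let $E$ be the event that no coordinate of any $Y_i$ exceeds $y$. By Chebyshev's inequality and independence,
$$\mathbb P(E)\ge\big(1-4K\sigma^2/(t^2m)\big)^m\to e^{-4K\sigma^2/t^2}.$$
The probability that $E$ occurs and some coordinate of the average is at least $t$ is at most $Km\,(2e\sigma^2/(t^2m))^2$, which tends to zero. □

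## B. Proof of Theorem 1

Let $J$ be a large odd integer. Set $u_j=e_1$ for odd $j$ and $u_j=e_2$ for even $j$, and let $s=e_3$. For $j\ge J$, put
$$h_j=8m_{j+1}+j,\qquad \pi_j=\exp\{-(h_j+8)^2\}.$$
Choose $M_j$ so that a binomial variable with $M_j$ trials and success probability $\pi_{j+1}^{m_{j+1}}$ is at least 2 with probability at least $1-2^{-j-1}$.

### B.1. The combs

A *comb* of stage $j$ has an *entry* $y$, a *spine* $p_t=y+e_3+tu_j$ for $0\le t\le\ell$, and *teeth* $p_t+e_3$ for certain $t$. We call $p_\ell$ its *tip*. Stage $J$ has one comb, the *root*, with entry $s$. Each comb of stage $j$ has $M_j$ *fertile* teeth. Each fertile tooth is the entry of one comb of stage $j+1$, called a *child*.

We place the fertile teeth one at a time, stage by stage. The $u_j$-coordinate of each is a multiple of 4 that exceeds $0$, and all coordinates selected earlier, by more than $R+1$. A spine ends one step beyond its last fertile tooth. The comb also has a tooth at every $t\equiv2\pmod4$ with $R<t<\ell$. This construction has three properties.

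- **G1.** Apart from its entry, a comb can meet or touch the rest of the construction only at its fertile teeth, each of which is adjacent to the point $p_0$ of one child.
- **G2.** Only a comb and its parent come within distance $R$ of the comb's entry.
- **G3.** The union of all combs contains no unit simplex.

For G2, note that each comb lies in a vertical plane given by its own selected coordinate, which is $0$ for the root. The first two coordinates of an entry are those selected for the comb and its parent, and both are $0$ for $s$. For G1, add that a non-fertile tooth has $u_j$-coordinate $2$ modulo $4$, so it lies below no spine of stage $j+1$.

For G3, the union has no horizontal edges at odd heights, and its horizontal edges at any one even height are parallel. So it contains no path of three steps in three different directions.

### B.2. The simulation

Let $V_j$ consist of the spines and teeth of stage $j$, and add $s$ to $V_J$. Take $g$ from Lemma 1 with $V_j'=\emptyset$.

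In each replication, each comb of stage $j$ is *on* with probability $\pi_j$. We also draw $U$ uniform on $[-1,1]$ and $\zeta$ standard normal. All these variables are independent. When a comb of stage $j$ is on, its points output $\tau_jU(1,1)$ plus the following values.

| Point | Value |
|---|---|
| entry, if the comb is child $i$ of $M$ (for the root, $i=M=1$) | $(-4-\omega_ji/M,\ 4+i/M)$ |
| $p_t$ with $t\le R$ | $(-3,\ 3-t/\ell)$ |
| $p_t$ with $t>R$ | $(-5-t/\ell,\ 3-t/\ell)$ |
| tooth above $p_t$ | $(-1-t/\ell,\ 1+t/\ell)$ |

If a parent and its child are both on, their shared point takes the parent's value.

Choose $\tau_j>0$ so that $10\tau_j\ell\le1$ and $10\tau_jM\le1$ for all combs of stage $j$. Let $\hat\sigma_U\in(0,\sqrt2]$ be the sample standard deviation of $U$ in iteration $j$, and put $f=\tau_j\hat\sigma_Um_j^{-\beta_\varepsilon}$. Choose $\omega_j\in(0,\tau_j]$ so that $\mathbb P\{2f\le\omega_j\}\le2^{-j}$.

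If no comb containing a comb point $x$ is on, then $x$ outputs a constant *off-value*, chosen to make its mean $g(x)$. Each coordinate of the off-value lies in $[g_k(x),g_k(x)+1]$. We add $\zeta(-1,1)$ to the output at $s$. The point $x_0$ outputs $(U/10)(1,1)$, and every other point outputs $g(x)$.

Ignoring $\zeta$, the noise at a point of $V_j$ is at most $h_j+8$ in absolute value, and it exceeds 1 with probability at most $2\pi_j$. Hence $\mathbb E\exp\{(G_k-g_k)^2\}\le e+2$ there. Including $\zeta$ gives the moment bound of the theorem, with a constant independent of $J$.

Points outside the combs, other than $x_0$, are always hidden. In iteration $j$, a point other than $s$ in $V_{j-1}\cup V_j\cup V_{j+1}$ is hidden if it takes its off-value even once. Indeed, its averages are then at least $(8m_j-7(m_j-1))/m_j\ge1$.

### B.3. One iteration

Say that iteration $j$ *succeeds* if it returns exactly $x_0$ together with the teeth and tip of one comb of stage $j$, and no budget is exceeded. Suppose iteration $j-1\ge J$ succeeded with comb $T$. Consider the following events in iteration $j$:

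1. $T$ is off in every replication;
2. at least two children of $T$ are on in every replication (call these children *active*);
3. $2f>\omega_j$;
4. $\bar G_k(s)>1/2$ for $k=1,2$.

Given the past, the probability that any of them fails is at most
$$m_j\pi_{j-1}+2^{1-j}+C/m_j.\tag{1}$$
We show that iteration $j$ succeeds when all four occur.

*Min.* The non-hidden points of the warm start are $x_0$ and the entries of the active children. None of them dominates another. The point $x_0$ is the global minimizer of $\bar G_2$. By G2, the only non-hidden points within distance $R$ of an active entry are the entry itself and spine points with $t\le R$. So each active entry minimizes $\bar G_1$ within that distance. Neither search moves, and all these points are anchors.

*Choice of constraint.* The intervals of the active entries have half-width $f$. On objective 1, their centers differ by less than $\omega_j<2f$, so only $x_0$ supplies a candidate. On objective 2, the centers are at least $1/M_{j-1}>2f$ apart, so there are at least two candidates.

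Pε therefore constrains objective 1 and performs one traceback. It starts with $\varepsilon\in(-1/4,\bar G_1(x_0))$, and its stopping level lies in $(-4.5,-3.5)$.

*Traceback.* Every feasible set lies within the combs. By G3 and Assumption 1(c), SPLI never moves.

The first search starts at the entry of an active child $T'$. By G1, it follows the spine, along which $\bar G_2$ decreases. At the first tooth it steps onto the tooth, which is better than every spine point. It stops there, because the only other possibly feasible neighbor is the point $p_0$ of a child, which is worse.

The values of $\bar G_1$ on successive teeth decrease by at least $2/\ell>f$. So the new $\varepsilon$ excludes this tooth and all earlier teeth, but admits all later teeth and the whole spine. It also exceeds the stopping level. The best known feasible point is now the spine point below the tooth, and the next search goes from there to the next tooth.

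This continues through all teeth of $T'$. The final search ends at the tip, whose value is $(-6,2)+\tau_j\bar U(1,1)$. Then $\varepsilon$ falls below the stopping level.

Each search takes at most $R+6$ steps. By Assumption 1(a), it examines a bounded number of points, so no budget is exceeded when $J$ is large.

*Filtering and RLE.* The tip dominates all the active entries. The teeth, the tip, and $x_0$ are mutually non-dominated. Each of their outside neighbors is hidden, or is a spine point of $T'$, or is the point $p_0$ of a child with value within $1/10$ of $(-3,3)$ in each coordinate. The tip dominates points of the last two kinds. By N2, the NCN is empty, and the iteration succeeds.

### B.4. Starting the process

In iterations $\nu<J-1$, require that the root is always off and $|\bar\zeta|<1/2$. Then all other points within distance $R$ of $x_0$ are hidden, and $\hat{\mathcal A}_\nu=\{x_0\}$.

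In iteration $J-1$, require that the root is always off and $\bar\zeta>h_J+3$. Min then finds $s$. A constrained search, if there is one, starts at $x_0$ or $s$ and excludes the other. It does not move, and the traceback ends. The NCN is empty, so $\hat{\mathcal A}_{J-1}=\{x_0,s\}$.

In iteration $J$, require that the root is always on and that every $|\zeta|<1/100$. Each objective then has one candidate. Require also that the tie is broken by constraining objective 1. The argument of §B.3 applies with $T'$ the root, and the tip also dominates $s$. So iteration $J$ succeeds.

These finitely many requirements hold together with positive probability. For large $J$, the bounds (1) are less than one and summable over $j>J$. Hence all iterations $j\ge J$ succeed with positive probability. On that event, $g_k\ge h_j$ on $\hat{\mathcal A}_j\setminus\{x_0\}$, and the run escapes. □

## C. Proof of Theorem 2

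By regularity, there is $\alpha>0$ such that
$$F=\{x:g_k(x)\le g_k(x_0)+\alpha\text{ for some }k\}$$
is finite.

*Step 1: The warm start eventually has size $O(m_\nu)$.* Let $Z_\nu$ be the number of non-hidden points of $\mathcal W_\nu$. We count the simulated non-hidden points of iteration $\nu$, which include all of $\hat{\mathcal A}_\nu$.

By Assumption 1(b) and pooling, all searches together simulate $O(b_\nu/m_\nu)=O(m_\nu)$ points. Identifying anchors simulates at most $2q(Z_\nu+d)$ more.

In RLE, the members of $\mathcal S$ are not hidden. By N2, neither are the points of the NCN, and so neither are the points of any later front. Computing an NCN or testing a front simulates only neighbors of these points. Each such operation therefore multiplies our count by at most $2q+1$.

At most four operations escape the budget checks: the first NCN, and, in the last pass, the first test, the last inner test, and the final NCN. All others together simulate at most $2b_\nu/m_\nu$ points. Hence
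$$|\hat{\mathcal A}_\nu|\le C(Z_\nu+m_\nu).\tag{2}$$

The iteration also terminates, since it works with finitely many points. Each continuing search or inner loop strictly improves, each continuing traceback lowers $\varepsilon$, and each completed pass of RLE enlarges the region dominated by $\mathcal S$.

The warm start is independent of the current replications. By Chebyshev's inequality, a given $x\notin F$ is non-hidden with probability at most $4d\sigma^2/(\alpha^2m_\nu)$. Thus
$$\mathbb EZ_\nu\le|F|+C\,\mathbb E|\hat{\mathcal A}_{\nu-1}|/m_\nu .$$
With (2), this gives $\mathbb E|\hat{\mathcal A}_\nu|=O(m_\nu)$, and then $\mathbb EZ_\nu=O(1)$. By Markov's inequality and the Borel–Cantelli lemma, $Z_\nu\le m_\nu$ eventually. So there is a constant $K$ such that, almost surely, $|\mathcal W_\nu|\le Km_\nu$ for all large $\nu$.

*Step 2: Spurious points are discarded infinitely often.* Let $D_\nu$ be the event that $\bar G_k(x)>g_k(x)-\alpha/2$ for all $x\in\mathcal W_\nu\setminus F$ and all $k$. Apply Lemma 2 to the negated noise. When $\nu$ is large and $|\mathcal W_\nu|\le Km_\nu$, the conditional probability of $D_\nu$ given the past is at least some $c>0$. By Step 1 and Lévy's conditional Borel–Cantelli lemma, $D_\nu$ occurs infinitely often almost surely.

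*Step 3: The archive is confined.* Put $H_k=\max_Fg_k$. Choose $\alpha'\in(0,\alpha]$ such that
$$F_1=\{x:g_k(x)\le H_k+\alpha'\text{ for some }k\}$$
is finite. Let $F_2$ be the finite set of feasible points within distance $\rho(\operatorname{diam}F_1)+2$ of $F_1$. Let $A_\nu$ be the event that all estimation errors on $F_2$ are less than $\alpha'/2$ in absolute value. By Chebyshev's inequality, $A_\nu$ holds for all large $\nu$ almost surely.

On $A_\nu\cap D_\nu$, every point of $(\mathcal W_\nu\cup F_2)\setminus F$ is hidden. Consider a search on objective $k$ that starts in $F_1$ with $\bar G_k<H_k+\alpha'/2$. While its incumbents lie in $F_1$, Assumption 1(a) places the next incumbent in $F_2$. That incumbent has a smaller $\bar G_k$, so it has $g_k<H_k+\alpha'$ and lies in $F_1$. The whole search therefore stays in $F_1$.

This applies to the searches of Min, which start in $F$. The anchors then lie in $F$, and by induction the same argument applies to every constrained search. After filtering, RLE starts from a subset of $F$. It moves only to non-hidden neighbors, which again lie in $F$. Hence $\hat{\mathcal A}_\nu\subseteq F$.

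If $\hat{\mathcal A}_{\nu-1}\subseteq F$, then $D_\nu$ holds vacuously. With Step 2, we conclude that $\hat{\mathcal A}_\nu\subseteq F$ for all large $\nu$ almost surely. This proves (a).

*Step 4: The archive stabilizes.* For large $\nu$, only points of $F_2$ are simulated, so no budget is exceeded. The estimation errors on $F_2$ tend to zero almost surely. So do the tolerances, because
$$\mathbb P\{\delta_k(x)>t\}\le\sigma^2t^{-2}m_\nu^{-2\beta_\delta}$$
is summable for each $t>0$.

If there are no ties, the intervals $\bar G_k\pm\delta_k$ on $F_2$ are therefore eventually disjoint and ordered as the true values. RLE ends with an empty NCN, so $\hat{\mathcal A}_\nu$ is an LES by N3.

From then on, the members of the previous archive and the results of Min are LWEP's. They can be removed only by filtering. Hence the set of points of $F$ weakly dominated by $\hat{\mathcal A}_\nu$ is nondecreasing in $\nu$, and so is eventually constant. The archive is the set of its non-dominated points, which proves (b). □

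## D. Proof of Theorem 3

Let $J$ be a large odd integer, and define $u_j$ as in Appendix B. Fix an even integer $L>R+2$. Put $N_J=1$. For $j>J$, let $N_j$ be the power of two in $[j^3m_j,2j^3m_j)$. Constants in this appendix do not depend on $J$.

### D.1. The funnels

Stage $j\ge J$ consists of $N_j$ *funnels*, indexed by $i=0,\dots,N_j-1$. Funnel $i$ lies in the vertical plane whose $u_{j+1}$-coordinate is $iL$. Write $n=N_{j+1}$.

The funnel's *base* is a horizontal segment at height $z_j$, with $u_j$-coordinates from $0$ to $(n-1)L$. Above the base stands a binary tree on the block of positions $0,L,\dots,(n-1)L$. From the midpoint of a block, go up two steps. If the block is a single position, stop and call this point a *fork*. Otherwise, go horizontally to the midpoints of the two half-blocks and repeat.

The base and the tree form the *body*. It is an induced tree of the lattice with $O(n\log n)$ points. Its $n$ forks have the same height and the same path distance from the midpoint of the base. Let $\varphi(x)$ be the path distance in the body from $x$ to the nearest fork, and let $\varphi_j$ be its maximum. Adjacent body points have values of $\varphi$ that differ by one. From any base point, every fork can be reached along a path on which $\varphi$ decreases.

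Each fork $w$ has three *leaves*: the *top* $w+e_3$, the *side* $w+u_j$, and the *guard* $w-u_j$. Let $z_{j+1}$ be the height of the forks plus two. The top at position $i'L$ then lies directly below the base of funnel $i'$ of stage $j+1$. This top also belongs to that funnel, as one of its *entries*. The side of the same fork belongs to that funnel as one of its *decoys*. Thus any two funnels of consecutive stages share exactly one top and one side.

The single funnel of stage $J$, the *root*, has $z_J=2$, entry $s=e_3$, and decoy $s'=e_2$.

### D.2. The simulation

Let $V_j$ consist of the bodies and leaves of stage $j$, and add $s$ and $s'$ to $V_J$. Let $V_j'$ be the set of leaves. Take $g$ from Lemma 1 with $h_j=j$ and $\eta_j=1/(4\varphi_j)$.

Put $\Lambda=3+16\mu$. For a funnel $T$ of odd stage $j$, define $v_T$ by the table below, and set $v_T=0$ off $T$. For even $j$, exchange the two coordinates.

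| Point of $T$ | $v_T$ |
|---|---|
| entry | $(-1,\ \Lambda+2)$ |
| decoy | $(-7,\ \Lambda+3)$ |
| body point $x$ | $(-3,\Lambda)+(\varphi(x)/\varphi_j)(1,1)$ |
| top | $(-4,\ \Lambda-3)$ |
| side | $(-5,\ \Lambda-2)$ |
| guard | $(-8,\ \Lambda-1)$ |

Let $\pi_j=1/(jm_j)^2$. In each replication, each funnel $T$ of stage $j$ has an independent Bernoulli($\pi_j$) variable $I_T$. We say $T$ is *shocked* when $I_T=1$. Set
$$G(x,\xi)=g(x)+\sum_{j\ge J}\ \sum_{T\text{ of stage }j}100jm_j\,(I_T-\pi_j)\,v_T(x).$$
Add $\zeta(-1,1)$ at $s$ and $\zeta(1,-1)$ at $s'$, where $\zeta$ is an independent standard normal variable.

Each point lies in at most two funnels, and $(100jm_j)^2\pi_j=10^4$. So the variances are uniformly bounded and the problem is regular. Note that $\bar G(x_0)=0$.

### D.3. One iteration

Say that iteration $j$ *succeeds* if no budget is exceeded and there are

- a nonempty set $P$ of at most $j^2$ funnels of stage $j$, and
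- a set $Q$ of at least half the funnels of stage $j+1$,

such that the archive consists of $x_0$, the guards of $P$, and the tops and sides that $P$ shares with $Q$.

Suppose iteration $j-1\ge J$ succeeded with sets $P$ and $Q$. Consider the following events in iteration $j$:

1. no funnel of stage $j-1$, $j$, or $j+1$ is shocked more than once;
2. at most $j^2$ funnels of each of the stages $j$ and $j+1$ are shocked;
3. no funnel in $P$ is shocked;
4. some funnel in $Q$ is shocked;
5. all other points within distance $R$ of $x_0$ are hidden.

In each of the three stages, the expected number of shocks is $O(j)$. In stage $j$ it is at least $j$. Given the past, the five failure probabilities are therefore, in order,
$$O(1/m_j),\quad O(j^{-3}),\quad O(1/m_j),\quad \text{at most }e^{-j/2},\quad O(1/m_j).$$
The second and fifth bounds use Chebyshev's inequality. The total is at most $Cj^{-3}$. We show that iteration $j$ succeeds when all five events occur. By symmetry, assume $j$ is odd.

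*Estimated values.* Let $x$ be a body point or leaf of stage $j-1$ or $j$, or a body point of stage $j+1$. For large $J$,
$$\frac{\bar G(x)}{100j}=\sum_{T\text{ shocked}}t_T\,v_T(x)+r(x),\qquad 0<r_k(x)<\tfrac1{10}.\tag{3}$$
Here $t_T=1$ in stage $j$, and $t_T\in[1/(2\mu),2\mu]$ in stages $j\pm1$. The remainder $r$ collects $g$ and the terms involving $\pi$.

A point in no shocked funnel is hidden. So is a point in two shocked funnels, since the coordinates of the sum in (3) are then at least
$$-8+(\Lambda-3)/(2\mu)=0\qquad\text{and}\qquad\Lambda-3-16\mu=0.$$

In a shocked body of stage $j$, decreasing $\varphi$ by one lowers both estimates by at least $99j/\varphi_j-\eta_j>0$.

*Min.* The non-hidden points of the warm start are $x_0$ and the entries and decoys that $P$ shares with shocked members of $Q$. The search on objective 2 starts at $x_0$ and does not move, by event 5.

The search on objective 1 starts at a decoy. For large $J$, all funnel points within distance $R$ of it are covered by (3). Among the points covered by (3), only other decoys and guards of stage $j$ could have a smaller $\bar G_1$. Other decoys are at distance at least $L$, and those guards are higher by more than $2\log_2N_{j+1}>R$. So this search does not move either. At least one entry survives filtering, since neither a decoy nor $x_0$ dominates an entry.

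*RLE.* The base point above a surviving entry strictly dominates that entry. All other outside neighbors of $\mathcal S$ are hidden. By N1 and N2, the NCN consists exactly of these base points, whatever the value of $\beta_\delta$.

In a shocked body of stage $j$, the dominating neighbors of a point with $\varphi>0$ are its body neighbors with smaller $\varphi$. The dominating neighbors of a fork are its non-hidden leaves, which always include its guard. All these dominations are strict, so no body point is an LWEP.

A non-hidden leaf is an LWEP. It dominates its fork, and its other neighbors are hidden. In particular, the base above a non-hidden top belongs to an unshocked funnel.

Let $P'$ be the set of funnels in which the initial front attains its smallest value of $\varphi$. The front descends one unit of $\varphi$ per step and reaches all forks of $P'$ simultaneously. The next front is the first to contain LWEP's. They are exactly the non-hidden leaves of $P'$, namely the guards and the tops and sides shared with the set $Q'$ of unshocked funnels of stage $j+1$. By event 2, $|P'|\le j^2$ and $|Q'|\ge N_{j+1}/2$.

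*Filtering.* A new guard dominates all the old entries and decoys. By (3), non-hidden leaves of different types are incomparable. Those of the same type have the same value of $\bar G_1+\bar G_2$, because their noise terms agree and $g_1+g_2$ is constant on $V_j'$. So none dominates another. They are also incomparable with $x_0$.

All these leaves therefore remain. Their outside neighbors, and those of $x_0$, are dominated, so RLE stops.

*Budget.* RLE has examined only points in or adjacent to at most $j^2$ funnels of stage $j$, together with the neighbors of $x_0$. The number of these points is
$$O(j^2N_{j+1}\log N_{j+1})=O(j^6m_j).$$
They cost $O(j^6m_j^2)$ calls, which is less than $b_j$ when $J$ is large. So iteration $j$ succeeds with $P'$ and $Q'$.

### D.4. Starting the process

In iterations $\nu<J-1$, require that the root is not shocked and $|\bar\zeta|<1/2$. Then $\hat{\mathcal A}_\nu=\{x_0\}$.

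In iteration $J-1$, require that the root is not shocked and $\bar\zeta>J+2$. The two searches of Min end at $s$ and $s'$, and all other points within distance $R$ of $x_0$ are hidden. So $\hat{\mathcal A}_{J-1}=\{x_0,s,s'\}$.

In iteration $J$, require that the root is shocked exactly once, that no funnel of stage $J+1$ is shocked, and that $|\bar\zeta|<1/2$. Then (3) also holds at $s$ and $s'$. The search on objective 2 stays at $x_0$, because every other point within distance $R$ has $\bar G_2>0$. The only non-hidden neighbors of $x_0$ are the entry $s$ and the decoy $s'$. The argument of §D.3 now shows that iteration $J$ succeeds.

These finitely many requirements hold together with positive probability. For large $J$, we also have $\prod_{j>J}(1-Cj^{-3})>0$. Hence all iterations $j\ge J$ succeed with positive probability. On that event, $g_k\ge j$ on $\hat{\mathcal A}_j\setminus\{x_0\}$, and the run escapes. □
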